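\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\bcite}[1]{[\cite{#1}]}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\reach}{\mathfrak{reach}}
\newcommand{\hGA}{\mathbf{\Gamma}}
\newcommand{\Jin}{J_{\rm in}}
\newcommand{\Jout}{J_{\rm out}}

\title{Beyond the Toy Model: Exact Reachable Sets of a\\ Noiseless Register Cooled through One Thermal Qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far can a noiseless $n$-level register be cooled through one qubit with switchable Markovian coupling to a bath of temperature $0<T<\infty$? Assuming full unitary control, unlimited time and an initially thermal, uncorrelated qubit, we determine the closure of the set of reachable register states for every $n$ and every initial register state. It consists of all states majorised by one explicit vector, which depends on the noise only through an effective Boltzmann factor $r_*$.
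---
The toy model of permutations and relaxation obeys the limit of heat-bath algorithmic cooling. Coherent control beats this limit if and only if the qubit's relaxation times satisfy $T_2>\frac43T_1$. For purely thermal damping ($T_2=2T_1$) we give $r_*$ in closed parametric form. At high temperature the optimal polarisation from a maximally mixed start then exceeds the algorithmic-cooling limit by the factor $\sqrt{3/2}$.
\end{abstract}

\section{Introduction}
We solve a finite-temperature reachability problem in all dimensions by reducing it to a problem on two qubits. The dynamics is the bilinear control system $\Sigma$,
\begin{equation}\label{eq:sys}
\dot\rho=-{\rm i}\Big[H_0+\sum\nolimits_ju_j(t)H_j,\rho\Big]-\gamma(t)\hGA(\rho),\qquad
\hGA(\rho):=\sum\nolimits_k\Big(\tfrac12\{V_k^\dagger V_k,\rho\}-V_k\rho V_k^\dagger\Big),
\end{equation}
with piecewise constant controls $u_j(t)\in\mathbb R$ and $\gamma(t)\in\{0,1\}$. The dissipator $\hGA$ does not depend on the controls. Throughout we assume {\em unitary controllability}: with the noise switched off, every unitary conjugation can be realised. No bound is put on the duration. By Trotter's formula, the closed reachable set $\overline{\reach}_\Sigma(\rho_0)$ is then the closure of the set of states obtained from $\rho_0$ by finitely many unitary conjugations and maps $e^{-t\hGA}$, $t\ge0$.

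\medskip
{\em Specification of the Model} ---
Except in Theorem~\ref{thm:lift}, the Hilbert space is $\mathbb C^n\otimes\mathbb C^2$ with $n\ge2$. The first factor is a noiseless {\em register}. The second is a qubit with energy gap $\omega$ and Boltzmann factor $q:=e^{-\omega/T}\in(0,1)$. It undergoes Bloch relaxation,
\begin{equation}\label{eq:V}
V_1=I\otimes|0\rangle\langle1|,\qquad V_2=\sqrt q\,V_1^\dagger,\qquad V_3=\sqrt\kappa\,I\otimes|0\rangle\langle0|,
\end{equation}
where $\kappa\ge0$ measures pure dephasing. Thus $1/T_1=1+q$ and $2/T_2=1+q+\kappa$. As $t\to\infty$, the map $e^{-t\hGA}$ tends to the {\em reset} $\rho\mapsto\tr_2(\rho)\otimes\tau$, where $\tau:=\diag(1,q)/(1+q)$. Our object of study is the set of reachable register states
\[
\mathfrak R(\sigma_0):=\big\{\tr_2\rho\,\big|\,\rho\in\overline{\reach}_\Sigma(\sigma_0\otimes\tau)\big\}.
\]
Admitting only diagonal states, and only permutations as unitaries, gives the `toy model' $\Lambda$ of \cite{Dirr19} and \cite{SED20}.

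\section{State-of-the-Art}
At $T=0$, one damped subsystem suffices to approach every state, and permutations already produce every spectrum \bcite{BWS16,Dirr19}. For $0<T<\infty$, \cite{SED20} bounded the reachable set of the toy model of a single ladder with equidistant levels by a majorisation polytope. They noted that their method gives no such inclusion for the full quantum dynamics. Further bounds for the toy model, and its exact solution for three levels, are in \bcite{EMDS23}. General criteria for coolability and stabilisability are in \bcite{MEDS25}.

\medskip
If the noise in \eqref{eq:V} is used only for complete resets, one obtains heat-bath algorithmic cooling \bcite{SMW05}. Its limit is known \bcite{RM15,RL16} and holds for arbitrary unitaries between the resets \bcite{Clivaz19,MS26}. Starting from the maximally mixed state, the best register spectrum is
\begin{equation}\label{eq:hbac}
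g_q,\qquad\text{where}\quad g_r:=(1,r,\dots,r^{n-1})\big/\textstyle\sum_{i=0}^{n-1}r^i .
\end{equation}
In particular, a one-qubit register cannot become purer than $\tau$.

This limit can be passed with other resources: correlated relaxation \bcite{RB17}, non-Markovian thermalisation \bcite{ALP19}, additional noise on the register \bcite{FAR22}, or coherence supplied with the reset qubits \bcite{Soldati24}. For switchable noise on a single qubit, \cite{BWS16} reported numerical evidence that optimal control goes beyond algorithmic cooling, and they left the finite-temperature reachable set undetermined. This is the closest precursor of the results below.

\section{Relation to Eigenvalue Dynamics}
Write $\rho\prec\lambda$ if the spectrum of $\rho$ is majorised by the vector $\lambda$, and likewise for two matrices. The set $\{\rho\,|\,\rho\prec\lambda\}$ is the convex hull of the unitary orbit of $\diag(\lambda)$. For this and other standard matrix facts see \bcite{Bhatia97}.

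Let $P$ be an orthogonal projection and $Q:=I-P$. If $\rho$ commutes with $P$, population leaves $\ran P$ at the net rate
\begin{equation}\label{eq:flux}
\tr\big(P\hGA(\rho)\big)=\tr(L\rho)-\tr(G\rho),\qquad
L:=\sum_kPV_k^\dagger QV_kP,\quad G:=\sum_kQV_k^\dagger PV_kQ .
\end{equation}
Such rates govern the eigenvalues under unitary control \bcite{MEDS25}. As in the toy model \bcite{Dirr19,SED20}, it suffices to test them at extreme points.

\begin{lem}\label{lem:inv}
Let $\lambda$ be a non-increasing probability vector. Suppose that $\tr(P_k\hGA(\rho))\ge0$ for every $k$ and every orthonormal basis $(f_i)$, where $\rho=\sum_i\lambda_if_if_i^\dagger$ and $P_k=\sum_{i\le k}f_if_i^\dagger$. Then $\{\rho\,|\,\rho\prec\lambda\}$ is invariant under $\Sigma$.
\end{lem}
\begin{proof}
For hermitian $X$ let $h(X)$ be the maximum of $\tr(X\rho)$ over the unitary orbit of $\diag(\lambda)$, and put $X_t:=e^{-t\hGA^*}X$. By Danskin's theorem on derivatives of maxima \bcite{Danskin67}, the right derivative of $h(X_t)$ equals $-\tr(X_t\hGA(\rho))$ for some maximiser $\rho$. A maximiser commutes with $X_t$ and has its eigenvalues in the same order. In a common ordered eigenbasis, $X_t$ is a multiple of $I$ plus a non-negative combination of the $P_k$. So the derivative is at most $0$, and $h(X_t)\le h(X)$. As $h$ is the support function of the set in question, $e^{-t\hGA}$ preserves this set. So do unitary conjugations.
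\end{proof}

For the model \eqref{eq:V}, everything will depend on the following rates.

\begin{defi}
A {\em frame} is a projection $P$ of even rank on $\mathbb C^n\otimes\mathbb C^2$ together with unit vectors $u\in\ran P$ and $v\in\ran Q$. Its rates are
\[
\Jout:=\tr L-(1-q)\langle u,Lu\rangle,\qquad \Jin:=q\tr G+(1-q)\langle v,Gv\rangle .
\]
The {\em effective Boltzmann factor} $r_*=r_*(q,\kappa)$ is the infimum of $\Jout/\Jin$ over all frames with $n=2$ and $\Jin>0$.
\end{defi}

One has $\Jout\ge q\tr L\ge q^2\tr G\ge q^2\Jin$. For $n=2$, the projection $P=I\otimes|0\rangle\langle0|$ gives $\Jout=q\Jin$. Hence $q^2\le r_*\le q$.

\section{Steep Vectors and Majorisation}
\begin{defi}
For $0<r<1$, a probability vector $z$ is {\em $r$-steep} if $z_{i+1}\le rz_i$ for all $i$.
\end{defi}

Plot the partial sums of $z$ against those of $g_r$, starting at the origin. Then $z$ is $r$-steep exactly if this polygon is concave. Now draw the same polygon for the decreasingly ordered eigenvalues of a state $\sigma$. The increments of its least concave majorant form an $r$-steep vector $z_r(\sigma)\succ\sigma$, which is majorised by every other $r$-steep vector majorising $\sigma$. This envelope is known from algorithmic cooling \bcite{RM15,MS26}. If each eigenvalue of $\sigma$ is at least $r$ times the preceding one, the polygon is convex and $z_r(\sigma)=g_r$.

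\begin{lem}\label{lem:steep}
Let $V_1$ be any square matrix, $V_2=\sqrt q\,V_1^\dagger$, and $V_3$ hermitian. In the notation of Lemma~\ref{lem:inv}, $\lambda_{k+1}\le q\lambda_k$ implies $\tr(P_k\hGA(\rho))\ge0$.
\end{lem}
\begin{proof}
The rates $w_{ij}:=\sum_m|\langle f_i,V_mf_j\rangle|^2$ obey $w_{ji}\ge qw_{ij}$. So every term of
$\tr(P_k\hGA(\rho))=\sum_{i\le k<j}(w_{ji}\lambda_i-w_{ij}\lambda_j)$ is non-negative.
\end{proof}

\section{Overview of New Results}
The two lemmas immediately give an inclusion for the full quantum dynamics.

\begin{thm}\label{thm:lift}
In any finite dimension, let $\hGA$ be generated by a matrix $V_1$ and $V_2=\sqrt q\,V_1^\dagger$, where $0<q<1$. Then every $\rho\in\overline{\reach}_\Sigma(\rho_0)$ satisfies $\rho\prec z_q(\rho_0)$.
\end{thm}

This covers the equidistant ladder of \cite{SED20}, whose Gibbs vector is $g_q$. Thus coherent control, like permutations, cannot leave the set of states majorised by the Gibbs state of that ladder. Once a noiseless register is attached, the two kinds of control can differ. The main result is the following.

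\begin{thm}[reachable set]\label{thm:main}
Let $\Sigma$ be unitarily controllable with noise \eqref{eq:V}, where $n\ge2$, $0<q<1$ and $\kappa\ge0$. For any register state $\sigma_0$ put $z:=z_{r_*}(\sigma_0)$. Then
\[
\mathfrak R(\sigma_0)=\{\sigma\,|\,\sigma\prec z\}.
\]
Moreover, $\diag(z)\otimes\tau$ belongs to $\overline{\reach}_\Sigma(\sigma_0\otimes\tau)$ and majorises every state in that set.
\end{thm}

The same number $r_*$ serves for all $n$. The next two theorems locate it.

\begin{thm}[threshold]\label{thm:thr}
For every $0<T<\infty$, one has $r_*<q$ if $T_2>\frac43T_1$, and $r_*=q$ if $T_2\le\frac43T_1$.
\end{thm}

\begin{thm}[purely thermal damping]\label{thm:val}
Let $\kappa=0$, and let $\nu\in(0,1)$ be the unique solution of
\begin{equation}\label{eq:nu}
\cosh\frac\omega T=\frac{4-\nu^2+\nu^4}{(1-\nu^2)^3(4-\nu^2)} .
\end{equation}
Then
\begin{equation}\label{eq:rstar}
r_*=\frac{(1-\nu)^3(2+\nu)(4+4\nu-\nu^3)}{(1+\nu)^3(2-\nu)(4-4\nu+\nu^3)} .
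\end{equation}
In particular, $\ln r_*/\ln q\to\sqrt{3/2}$ as $T\to\infty$, and $r_*/q\to7/8$ as $T\to0$.
\end{thm}

\begin{cor}\label{cor}
Let the register consist of $m$ qubits, initially maximally mixed or in the state $\tau^{\otimes m}$. The infimum of the ratio of excited to ground population of a register qubit is $r_*^{\,2^{m-1}}$ under coherent control, and $q^{2^{m-1}}$ in the toy model.

For $\kappa=0$ and fixed $m$, the quotient of the optimal polarisations in the two models tends to $\sqrt{3/2}$ as $T\to\infty$. The quotient of the optimal excited populations tends to $(7/8)^{2^{m-1}}$ as $T\to0$.
\end{cor}
\begin{proof}
Here $z=g_{r_*}$, and the second half of $g_r$ has $r^{n/2}$ times the weight of the first half. The toy model does not depend on $\kappa$, so Theorems~\ref{thm:main} and~\ref{thm:thr} with large $\kappa$ bound it by $g_q$. Algorithmic cooling attains this bound with permutations, see \eqref{eq:hbac}. The limits follow from Theorem~\ref{thm:val}.
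\end{proof}

The proof of Theorem~\ref{thm:main} has two parts. First, no frame in any dimension beats the two-qubit ratio $r_*$ (Sec.~\ref{sec:red}). Second, a two-qubit frame acts on one pair of register levels without disturbing the others, so all partial sums can be maximised together (Sec.~\ref{sec:reach}). Theorems~\ref{thm:thr} and~\ref{thm:val} are proved in Sec.~\ref{sec:two}.

\section{Reduction to Two Qubits}\label{sec:red}
Let $\|M\|$ be the Hilbert--Schmidt norm. For a unit vector $\xi$ put
\[
\|M\|_\xi^2:=\|M\|^2-|M\xi|^2=\tr\big(M(I-\xi\xi^\dagger)M^\dagger\big).
\]
If $0<D\le I$ and $\eta=D\xi/|D\xi|$, then $D(I-\eta\eta^\dagger)D$ is a positive contraction annihilating $\xi$. It is therefore at most $I-\xi\xi^\dagger$, which gives
\begin{equation}\label{eq:contr}
\|M\|_\xi\ge\|MD\|_\eta .
\end{equation}

{\em Normal Form} ---
Adjoining a register level whose two states both lie in $\ran P$, or both in $\ran Q$, does not change the rates of a frame. So we may assume $\operatorname{rank}P=n=2\ell$. Split the Hilbert space as $\mathbb C^n\oplus\mathbb C^n$ according to the qubit state. The CS decomposition \cite[Sec.~VII.1]{Bhatia97} provides unitaries $U_0,U_1$ and
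\[
E=\diag(e_1,\dots,e_n),\quad 1\ge e_1\ge\dots\ge e_n\ge0,\qquad c:=\sqrt E,\quad s:=\sqrt{I-E},
\]
such that the columns of $\binom{U_0c}{U_1s}$ and $\binom{-U_0s}{U_1c}$ are orthonormal bases of $\ran P$ and $\ran Q$. In these bases, with $W:=U_0^\dagger U_1$,
\[
B:=PV_1Q=cWc,\qquad C:=PV_1^\dagger Q=-sW^\dagger s,\qquad K:=P(I\otimes|0\rangle\langle0|)Q=-cs,
\]
\[
G=B^\dagger B+qC^\dagger C+\kappa K^\dagger K,\qquad L=qBB^\dagger+CC^\dagger+\kappa KK^\dagger .
\]
Conversely, every such $E$ and every unitary $W$ occur. As $(|W_{ij}|^2)$ is doubly stochastic, $\|B\|^2-\|C\|^2=2(\tr E-\ell)$. Put
\[
(X_1,Y_1,Z_1):=(\|B\|_v^2,\|C\|_v^2,\|K\|_v^2),\qquad
(X_2,Y_2,Z_2):=(\|B^\dagger\|_u^2,\|C^\dagger\|_u^2,\|K^\dagger\|_u^2).
\]
Collecting terms gives, for every $r$,
\begin{equation}\label{eq:key}
\begin{split}
\Jout-r\Jin={}&(1-q)\big[r(X_1+qY_1+\kappa Z_1)+qX_2+Y_2+\kappa Z_2\big]\\
&+(q-r)\big[(1+q)\|C\|^2+\kappa\|K\|^2\big]-2(r-q^2)(\tr E-\ell).
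\end{split}
\end{equation}
For $q^2\le r\le q$, only the last term can be negative.

\medskip
{\em Standard Frames} ---
Let $a,b\ge0$ with $\delta:=1-a-b\ge0$, and let $\psi,\theta_1,\theta_2\in[0,\frac\pi2]$. We call the frame with $n=2$ and
\[
E=\begin{pmatrix}1-b&0\\0&a\end{pmatrix},\quad
W=\begin{pmatrix}\sin\psi&\cos\psi\\-\cos\psi&\sin\psi\end{pmatrix},\quad
v=\begin{pmatrix}\sin\theta_1\\ \cos\theta_1\end{pmatrix},\quad
u=\begin{pmatrix}\sin\theta_2\\-\cos\theta_2\end{pmatrix}
\]
{\em standard}. With
\[
F_{a,b}(\theta):=a(1-b)-a\delta\sin^2\theta+\delta\big(\sqrt{1-b}\,\cos\theta\sin\psi-\sqrt a\,\sin\theta\cos\psi\big)^2,
\]
direct multiplication gives
\begin{equation}\label{eq:std}
\begin{gathered}
X_i=F_{a,b}(\theta_i),\qquad Y_i=F_{b,a}(\tfrac\pi2-\theta_i),\qquad Z_i=a(1-a)\sin^2\theta_i+b(1-b)\cos^2\theta_i,\\
\|C\|^2=2b(1-a)+\delta^2\sin^2\psi,\qquad\|K\|^2=a(1-a)+b(1-b),\qquad\tr E-\ell=a-b.
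\end{gathered}
\end{equation}

To a general frame with $0<E<I$ we now attach a standard one. Let $\Pi$ project onto the first $\ell$ coordinates, let $\Pi^\perp:=I-\Pi$, and set
\[
p:=1-b:=e_\ell,\qquad a:=e_{\ell+1},\qquad \delta:=p-a,\qquad R:=\sum_{j\ge\ell+2}e_j,
\]
\begin{equation}\label{eq:psi}
\sin\psi:=\|\Pi W\Pi\|_{\rm op}=\|\Pi^\perp W\Pi^\perp\|_{\rm op}.
\end{equation}
Both norms equal $\sqrt{1-s_{\min}^2}$, where $s_{\min}$ is the least singular value of the square block $\Pi W\Pi^\perp$. This is where the even rank of $P$ enters. Finally, let $D$ be the positive diagonal matrix with
\[
D_{ii}^2=p/e_i\quad(i\le\ell),\qquad D_{ii}^2=(1-a)/(1-e_i)\quad(i>\ell).
\]
Then $0<D\le I$, and $D_{ii}=1$ for $i=\ell,\ell+1$. For a unit vector $\xi$ define $\theta(\xi)\in[0,\frac\pi2]$ by $\sin\theta(\xi)=|\Pi D\xi|/|D\xi|$.

\begin{lem}\label{lem:core}
For every unit vector $\xi$, with $\theta=\theta(\xi)$,
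\begin{align}
\|cWc\|_\xi^2&\ge F_{a,b}(\theta)+(a+p)R,\label{eq:c1}\\
\|sWs\|_\xi^2&\ge F_{b,a}(\tfrac\pi2-\theta),\label{eq:c2}\\
\|cs\|_\xi^2&\ge a(1-a)\sin^2\theta+b(1-b)\cos^2\theta,\label{eq:c3}\\
\|sWs\|^2&\ge2b(1-a)+\delta^2\sin^2\psi.\label{eq:c4}
\end{align}
The same bounds hold with $W^\dagger$ in place of $W$.
\end{lem}

\begin{proof}
Replacing $W$ by $W^\dagger$ does not change $\psi$, which gives the last claim. Write
\[
\eta:=D\xi/|D\xi|=\sin\theta\,\eta_++\cos\theta\,\eta_-
\]
with unit vectors $\eta_+\in\ran\Pi$ and $\eta_-\in\ran\Pi^\perp$. Let $E_a:=\min(E,a)$. Since $E\ge E_a+\delta\Pi$,
\begin{equation}\label{eq:split}
\|cWc\|_\xi^2\ge\|E_a^{1/2}Wc\|_\xi^2+\delta\,\|\Pi Wc\|_\xi^2 .
\end{equation}

{\em First term.} Apply \eqref{eq:contr} with $D_0:=\Pi D+\Pi^\perp$. Put $\eta_0:=D_0\xi/|D_0\xi|$ and $c_0:=cD_0$. Then $c_0^2=\min(E,p)\le aI+\delta\Pi$ and $|\Pi\eta_0|\le\sin\theta$. With $A:=a+R$, the matrix $N:=Wc_0(I-\eta_0\eta_0^\dagger)c_0W^\dagger$ therefore satisfies
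\[
0\le N\le pI,\qquad\tr N\ge\ell p+A-a-\delta\sin^2\theta .
\]
The matrix $aI-E_a$ is positive semi-definite with trace $\ell a-A$. Hence
\[
\|E_a^{1/2}Wc\|_\xi^2\ge\tr(E_aN)\ge a\tr N-p(\ell a-A)\ge ap-a\delta\sin^2\theta+(a+p)R .
\]

{\em Second term.} Put $d:=\sqrt p\cos\theta\sin\psi-\sqrt a\sin\theta\cos\psi$. By \eqref{eq:contr}, $\|\Pi Wc\|_\xi\ge|\Pi WcDy|$ for every unit vector $y\perp\eta$. We find $y$ for which the right side is at least $|d|$. Note that $cD$ equals $\sqrt p$ on $\ran\Pi$, is at most $\sqrt a$ on $\ran\Pi^\perp$, and equals $\sqrt a$ on the $(\ell+1)$-st coordinate vector $k$.

Suppose $d\le0$. Choose a unit vector $y=y_1\eta_++y_2k$ orthogonal to $\eta$. Orthogonality gives $|y_1|\sin\theta\le|y_2|\cos\theta$, so $|y_1|\le\cos\theta$ and $|y_2|\ge\sin\theta$. By \eqref{eq:psi}, $|\Pi W\eta_+|\le\sin\psi$ and $|\Pi Wk|\ge\cos\psi$. Thus
\[
|\Pi WcDy|\ge\sqrt a\,|y_2|\cos\psi-\sqrt p\,|y_1|\sin\psi\ge-d .
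\]

Suppose $d>0$. Choose unit vectors $g,h\in\ran\Pi$ with $\langle g,Wh\rangle=\sin\psi$. Then $|\Pi^\perp W^\dagger g|\le\cos\psi$. Choose a unit vector $y=y_1h+y_2\eta_-$ orthogonal to $\eta$. Now $|y_2|\cos\theta\le|y_1|\sin\theta$, so $|y_1|\ge\cos\theta$ and $|y_2|\le\sin\theta$. Thus
\[
|\Pi WcDy|\ge|\langle g,WcDy\rangle|\ge\sqrt p\,|y_1|\sin\psi-\sqrt a\,|y_2|\cos\psi\ge d .
\]
Inserting both terms in \eqref{eq:split} proves \eqref{eq:c1}.

{\em Remaining bounds.} Replace $E$ by $I-E$ and reverse the order of the coordinates. This exchanges $a\leftrightarrow b$ and $\Pi\leftrightarrow\Pi^\perp$, and it preserves $D$ and $\psi$. So \eqref{eq:c1} gives \eqref{eq:c2}. Next, \eqref{eq:contr} gives
\[
\|cs\|_\xi^2\ge\sum_ie_i(1-e_i)D_{ii}^2(1-|\eta_i|^2),
\]
and the terms $i=\ell,\ell+1$ yield \eqref{eq:c3}. Finally, put $\bar a:=1-a$ and $t_i:=\min(1-e_i,\bar a)$. Sum the identity $t_it_j=(\bar a-t_i)(\bar a-t_j)+\bar a(t_i+t_j)-\bar a^2$ against $|W_{ij}|^2$. This gives
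\[
\|sWs\|^2\ge\sum_{i,j}t_it_j|W_{ij}|^2\ge\delta^2\|\Pi W\Pi\|^2+2\bar a\sum_{i\le\ell}(1-e_i),
\]
which implies \eqref{eq:c4}.
\end{proof}

\begin{prop}\label{prop:red}
The number $r_*$ is the infimum of $\Jout/\Jin$ over standard frames with $\Jin>0$. Every frame, for every $n$, satisfies $\Jout\ge r_*\Jin$.
\end{prop}

\begin{proof}
Let $r$ be the infimum over standard frames. Then $r\ge r_*\ge q^2$, and the choice $a=1$, $b=0$ gives $r\le q$. It suffices to show that \eqref{eq:key} is non-negative for every frame. By continuity we may assume $0<E<I$. We shall use
\begin{equation}\label{eq:coef}
(1-q)(q+r)-2(r-q^2)=(1+q)(q-r)\ge0 .
\end{equation}

Suppose first that $a\ge b$ or $\ell=1$. Then $(a+p)R\ge R$. Compare \eqref{eq:key} with its value for the standard frame with parameters $a,b,\psi$, $\theta_1=\theta(v)$ and $\theta_2=\theta(u)$. By Lemma~\ref{lem:core} and \eqref{eq:std}, each $X_i$ exceeds its standard value by at least $R$. The quantities $Y_i$, $Z_i$, $\|C\|^2$ and $\|K\|^2=\sum_ie_i(1-e_i)$ are at least their standard values. Also $\tr E-\ell\le a-b+R$. By \eqref{eq:coef}, the expression \eqref{eq:key} is at least its standard value, which is non-negative by the choice of $r$.

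Suppose next that $a<b$ and $\ell\ge2$. Each $X_i$ has the form $\tr(EN)$, where $N$ is unitarily equivalent to $E-(c\xi)(c\xi)^\dagger\ge0$ for a unit vector $\xi$. By interlacing, the decreasingly ordered eigenvalues of $N$ are at least $e_2,\dots,e_n,0$. The trace rearrangement inequality gives
\[
X_i\ge\sum_{j=2}^{n}e_je_{n+2-j}\ge a^2+\sum_{j=2}^{\ell}e_je_{n+2-j}.
\]
In the last sum use $xy=x+y-1+(1-x)(1-y)$, and keep the final product only for $j=\ell$, where it is at least $b(1-a)$. Then
\[
X_i\ge a^2+\big(\tr E-e_1-a-\ell+1\big)+b(1-a)\ge\tr E-\ell+(b-a)(1-a).
\]
So $X_i\ge\max(0,\tr E-\ell)$, and \eqref{eq:key} is non-negative by \eqref{eq:coef}.
\end{proof}

\section{From Two Qubits to the Reachable Set}\label{sec:reach}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em Upper bound.} Since $z$ is $r_*$-steep and $r_*\le q$, the ordered spectrum of $\diag(z)\otimes\tau$ is
\[
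\lambda=(z_1,qz_1,z_2,qz_2,\dots,z_n,qz_n)/(1+q).
\]
We check the hypothesis of Lemma~\ref{lem:inv}. Odd $k$ is covered by Lemma~\ref{lem:steep}, and $k=2n$ is trivial. For $k=2j<2n$ take the frame $P=P_k$, $u=f_k$, $v=f_{k+1}$. Then
\[
(1+q)\rho P\ge z_j\big(P-(1-q)uu^\dagger\big),\qquad(1+q)\rho Q\le z_{j+1}\big(qQ+(1-q)vv^\dagger\big).
\]
By \eqref{eq:flux} and Proposition~\ref{prop:red},
\[
(1+q)\tr\big(P\hGA(\rho)\big)\ge z_j\Jout-z_{j+1}\Jin\ge z_j(\Jout-r_*\Jin)\ge0 .
\]
As $\sigma_0\otimes\tau\prec\lambda$, every $\rho\in\overline{\reach}_\Sigma(\sigma_0\otimes\tau)$ satisfies $\rho\prec\lambda$. The sum of the $j$ largest eigenvalues of $\tr_2\rho$ is at most that of the $2j$ largest eigenvalues of $\rho$. Hence $\tr_2\rho\prec z$.

{\em Attainment.} Because the reset is available in the limit, $\sigma\in\mathfrak R(\sigma_0)$ holds exactly if $\sigma\otimes\tau\in\overline{\reach}_\Sigma(\sigma_0\otimes\tau)$. The set $\mathfrak R(\sigma_0)$ is compact and unitarily invariant. Among its elements that majorise $\sigma_0$, choose one of maximal purity $\tr\sigma^2$, in the form $\sigma=\diag(x)$ with $x$ non-increasing.

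Suppose $x_{i+1}>r_*x_i$ for some $i$. By the definition of $r_*$, the block $\operatorname{span}\{|i\rangle,|i+1\rangle\}\otimes\mathbb C^2$ carries a frame with $x_{i+1}\Jin>x_i\Jout$. Let $U$ be a unitary that is the identity outside this block, maps $|i\rangle\otimes\mathbb C^2$ onto $\ran P$, and satisfies $U|i,1\rangle=u$ and $U|i+1,0\rangle=v$. Apply to $\sigma\otimes\tau$, in this order,
\begin{equation}\label{eq:protocol}
U,\qquad e^{-t\hGA},\qquad U^\dagger,\qquad\text{reset}.
\end{equation}
Outside the block the qubit is in equilibrium and nothing changes. By \eqref{eq:flux}, the new register state $\sigma'$ has
\[
\sigma'_{ii}=x_i+\frac t{1+q}\,(x_{i+1}\Jin-x_i\Jout)+O(t^2)>x_i
\]
for small $t>0$. Its $2\times2$ block thus has the same trace as before and a larger top eigenvalue. So $\sigma'$ majorises $\sigma$ and is strictly purer, a contradiction.

Therefore $x$ is $r_*$-steep and majorises $\sigma_0$, whence $z\prec x$. The upper bound gives $x\prec z$, so $x=z$.

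{\em All majorised states.} Let $\sigma\prec z$ and work in an eigenbasis of $\sigma$. By the Schur--Horn theorem, some unitary conjugate of $\diag(z)$ has the same diagonal as $\sigma$. Starting from this conjugate, flip the qubit conditionally on register level $j$ and then reset. As $\tau$ is diagonal, this erases the off-diagonal entries in row and column $j$ and changes nothing else. Doing so for all $j$ produces $\sigma$.
\end{proof}

\section{Solution of the Two-Qubit Problem}\label{sec:two}
By Proposition~\ref{prop:red}, only standard frames need to be considered.

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
The condition $T_2\le\frac43T_1$ reads $\kappa\ge(1+q)/2$. By \eqref{eq:key}, $r_*=q$ holds exactly if
\[
\Omega:=\frac{\Jout-q\Jin}{q(1-q)}=X_1+X_2+qY_1+\frac{Y_2}q+\kappa\Big(Z_1+\frac{Z_2}q\Big)-2(a-b)
\]
is non-negative for all standard frames. Put $S_i:=\sin\theta_i$, and let $d_i$ be the scalar product of $(\cos\theta_i,\sin\theta_i)$ with $(\sqrt{1-b}\sin\psi,-\sqrt a\cos\psi)$.

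Let $\kappa\ge(1+q)/2$. By \eqref{eq:std}, $X_i\ge a-b-a\delta S_i^2+\delta d_i^2$ and $Z_i\ge a\delta S_i^2$. Cauchy--Schwarz gives $\kappa(S_1^2+S_2^2/q)\ge\frac12(S_1+S_2)^2$. Dropping $Y_i\ge0$, we get
\[
\Omega\ge\delta\big[d_1^2+d_2^2-\tfrac a2(S_1-S_2)^2\big].
\]
The vector $(\sqrt{1-b}\sin\psi,-\sqrt a\cos\psi)$ has squared length at least $a$. The Gram matrix of the two vectors $(\cos\theta_i,\sin\theta_i)$ has least eigenvalue $1-\cos(\theta_1-\theta_2)\ge\frac12(S_1-S_2)^2$. Hence $\Omega\ge0$.

Let $\kappa<(1+q)/2$. Take $a=\frac12$, $b=0$, $\theta_1=\varepsilon$, $\theta_2=q\varepsilon$ and $\psi=\frac12\sqrt a\,(1+q)\varepsilon$. Up to $O(\varepsilon^4)$, formula \eqref{eq:std} gives $X_i=a+\delta(\psi^2-2\sqrt a\,\psi\theta_i)$, $Y_i=0$ and $Z_i=a\delta\theta_i^2$. Thus
\[
\Omega=\tfrac14(1+q)\big(\kappa-\tfrac{1+q}2\big)\varepsilon^2+O(\varepsilon^4),
\]
which is negative for small $\varepsilon>0$.
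\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:val}]
{\em Step 1: passage to a limiting family.} For $\alpha,\beta,\zeta\ge0$ put
\[
B_0:=\begin{pmatrix}\zeta&\alpha\\-\alpha&0\end{pmatrix},\qquad C_0:=\begin{pmatrix}0&\beta\\-\beta&-\zeta\end{pmatrix}.
\]
Form $G_0,L_0,\Jin^0,\Jout^0$ from these matrices, with $u,v$ as in a standard frame. For $a=\varepsilon^2\alpha^2$, $b=\varepsilon^2\beta^2$ and $\psi=\varepsilon\zeta$, one has $B/\varepsilon\to B_0$ and $C/\varepsilon\to C_0$ as $\varepsilon\to0$. Hence $r_*\le\inf\Jout^0/\Jin^0$.

Conversely, given a standard frame, set $\alpha^2=a(1-b)$, $\beta^2=b(1-a)$ and $\zeta=\delta\sin\psi$. Then $B^\dagger B$ and $C^\dagger C$ have the same traces and determinants as $B_0^\dagger B_0$ and $C_0^\dagger C_0$. A real symmetric $2\times2$ matrix $M$ has top eigenvalue $\frac12\tr M+|\vec M|$, where $\vec M:=(\frac12(M_{11}-M_{22}),M_{12})$. These vectors are
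\begin{align*}
B^\dagger B:&\ \ \big(\tfrac12\zeta^2+a\delta\sin^2\psi,\ \alpha\zeta\cos\psi\big),& B_0^\dagger B_0:&\ \ \big(\tfrac12\zeta^2,\ \alpha\zeta\big),\\
C^\dagger C:&\ \ \big({-\tfrac12\zeta^2}-b\delta\sin^2\psi,\ \beta\zeta\cos\psi\big),& C_0^\dagger C_0:&\ \ \big({-\tfrac12\zeta^2},\ \beta\zeta\big).
\end{align*}
The lengths agree in each row, and the scalar product of the left pair is at most that of the right pair. So $\tr G=\tr G_0$ and $\lambda_{\max}(G)\le\lambda_{\max}(G_0)$. The same holds for $L$ and $L_0$, since reversing the products only changes the signs of the off-diagonal entries. Take for $v$ and $u$ top eigenvectors of $G_0$ and $L_0$, which can be chosen of the standard form. Then $\Jin\le\Jin^0$ and $\Jout\ge\Jout^0$. Consequently $r_*=\inf\Jout^0/\Jin^0$.

{\em Step 2: elimination of $\alpha$ and $\beta$.} With $\varphi:=2\theta_2$ and $\chi:=\pi-2\theta_1$, both in $[0,\pi]$,
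\begin{align*}
r\Jin^0-\Jout^0={}&-(1+q)\big[(q-r)\alpha^2+(1-qr)\beta^2\big]\\
&+(1-q)\zeta\big[\alpha(q\sin\varphi+r\sin\chi)+\beta(\sin\varphi+qr\sin\chi)\big]\\
&+\tfrac12\zeta^2\big[(1-q)^2(\cos\varphi+r\cos\chi)-(1+q)^2(1-r)\big].
\end{align*}
Let $0<r<q$ and $w:=(1-q)^2/q=2\cosh(\omega/T)-2$. Completing the squares shows that the maximum over $\alpha,\beta\ge0$ is
\[
\tfrac14(1-q)^2\zeta^2\big[H(\varphi,\chi)-8(1-r)/w\big],
\]
where
\begin{gather*}
H(\varphi,\chi):=\frac{(\sin\varphi+\sin\chi)^2}{\Theta}-(1-\cos\varphi)^2+r(1+\cos\chi)^2,\\
\Theta:=\frac{(q-r)(1-qr)}{qr(1-r)}=\frac{1-r}r-\frac w{1-r}.
\end{gather*}
It remains to show that the right side of \eqref{eq:rstar}, from now on called $r$, satisfies $r<q$ and $\max H=8(1-r)/w$.

{\em Step 3: the maximum of $H$.} The right side of \eqref{eq:nu} increases from $1$ to $\infty$ on $(0,1)$, so $\nu$ is well defined. Define $t,\mu,k>0$ by
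\[
t^2=\frac{2+\nu}{(1+\nu)^2(2-\nu)},\qquad\mu=(1-\nu^2)t,\qquad k=\frac{4\mu^3}{1-\mu^4}.
\]
One has
\[
1-\mu^2=(1+\nu)^2(1-t^2)=\frac{\nu(2-\nu^2)}{2-\nu},\qquad1+\mu t=\frac{2(2-\nu^2)}{(1+\nu)(2-\nu)},
\]
\[
1-r=\frac{2\nu(12-14\nu^2+7\nu^4-\nu^6)}{(1+\nu)^3(2-\nu)(4-4\nu+\nu^3)},\qquad
w=\frac{2\nu^2(12-14\nu^2+7\nu^4-\nu^6)}{(1-\nu^2)^3(4-\nu^2)} .
\]
In particular $\mu,t,r\in(0,1)$, and substitution gives
\begin{equation}\label{eq:ids}
\frac kr=\frac{4t}{1-t^4},\qquad
\frac{kw}{1-r}=\frac{8t}{1+\mu t}=\frac{2t}{1-t^2}-\frac{2\mu}{1-\mu^2}.
\end{equation}
Define $\varphi_*,\chi_*\in(0,\frac\pi2)$ by $\tan(\varphi_*/2)=\mu$ and $\tan(\chi_*/2)=t$. By \eqref{eq:ids},
\[
k\Theta=\frac kr-k-\frac{kw}{1-r}=\frac{2\mu}{1+\mu^2}+\frac{2t}{1+t^2}=\sin\varphi_*+\sin\chi_* .
\]
So $\Theta>0$, which proves $r<q$. Cauchy--Schwarz now gives
\[
H(\varphi,\chi)\le\Big[\frac{k\sin^2\varphi}{\sin\varphi_*}-(1-\cos\varphi)^2\Big]+\Big[\frac{k\sin^2\chi}{\sin\chi_*}+r(1+\cos\chi)^2\Big],
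\]
with equality at $(\varphi_*,\chi_*)$. Since
\[
\frac k{\sin\varphi_*}=\frac{1-\cos\varphi_*}{\cos\varphi_*},\qquad\frac k{\sin\chi_*}=r\,\frac{1+\cos\chi_*}{\cos\chi_*},
\]
the brackets are concave quadratics in $\cos\varphi$ and $\cos\chi$, maximal at $\varphi_*$ and $\chi_*$. Their maxima are $k\mu$ and $k/t$. Thus $\max H=k(1+\mu t)/t=8(1-r)/w$ by \eqref{eq:ids}, and $r_*=r$.

Finally, as $\nu\to0$ one has $\omega/T\sim\sqrt6\,\nu$ and $-\ln r_*\sim3\nu$. As $\nu\to1$ one has $q\sim3(1-\nu)^3$ and $r_*\sim\frac{21}8(1-\nu)^3$. This gives the two limits.
\end{proof}

The proof also describes near-optimal controls for $\kappa=0$. In \eqref{eq:protocol}, the unitary $U$ tilts the qubit by an angle that depends on the register level, and it mixes the two register levels only weakly. That tilting changes the relaxation speed of a single qubit is well known, see, e.g., \bcite{Mukherjee13}. Here it changes the asymptotic limit.

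\medskip
{\em Conclusion and Outlook} ---
With one thermally relaxing qubit and full unitary control, a noiseless register approaches exactly the states majorised by $z_{r_*}(\sigma_0)$. The toy model predicts the correct cooling limit when $T_2\le\frac43T_1$. For longer coherence times, interrupting the relaxation with coherent controls cools strictly further than algorithmic cooling, with the same qubit and the same bath. Three problems remain open. For the joint system we have found the greatest reachable state, and hence the convex hull of the closed reachable set, but not that set itself. For $\frac43T_1<T_2<2T_1$ we know $r_*$ only as an infimum over five real parameters. And if the damped subsystem has more than two levels, Theorem~\ref{thm:lift} gives an upper bound for equidistant levels, but we do not know the exact limit with a register attached.

\end{document}
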